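\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mk}{\mathcal{K}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\proj}{\mathcal{P}_{\mathcal{K}}}
\newcommand{\ug}{U^{\gamma}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\begin{center}
{\bf\Large A Short Convergence Proof for Decentralized Proximal\\[3pt] Stochastic Gradient Langevin Dynamics}

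\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the 2-Wasserstein convergence theorem of Islam and Zhu for decentralized proximal stochastic gradient Langevin dynamics (DE-PSGLD). The algorithm is compared with a shadow network in which all agents evaluate their gradients along one stationary Langevin diffusion. The shadow network obeys a linear recursion, and its average equals the diffusion exactly. A single contraction estimate then controls the consensus, discretization and stochastic gradient errors together. The bias of the proximal regularization follows from one integration by parts. The proof covers the whole original range of stepsizes, and it shows that two terms of the original bound can be deleted.
\end{abstract}

\section{Introduction}
In decentralized Bayesian learning, $N\ge2$ agents each hold part of a dataset and exchange parameter vectors along the edges of a connected undirected graph. Agent $i$ knows only a function $f_i:\R^d\to\R$, typically the negative log-likelihood of its data plus its share of the negative log-prior. When the parameter is confined to a convex body $\mk\subset\R^d$, the common task of the agents is to sample from
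\begin{equation}
\pi(x)\propto e^{-f(x)}\mathbf 1_{\mk}(x),\qquad f(x):=\sum_{i=1}^Nf_i(x).
\end{equation}
\citet{IZ} introduced DE-PSGLD for this task. Their main result, Theorem~5 in their paper, bounds the 2-Wasserstein distance to $\pi$ at every iteration, both for the individual agents and for the network average. The purpose of this paper is to prove that theorem by a simpler argument.

\section{Related Work}
The proof of \citet{IZ} follows the scheme that \citet{GGHZ} developed for unconstrained decentralized sampling, which \citet{DIGing} also use for time-varying networks. It first bounds the gradients along the iterates, using a result of \citet{YLY}. From this it bounds, in turn, the disagreement between the agents, the error in the averaged gradient, and the distance from the network average to a centralized Euler chain. A theorem of \citet{DK} shows that this chain is close to a regularized target $\pi^\gamma$. Finally, as in \citet{GHZ}, $\pi^\gamma$ is compared with $\pi$ through a volume estimate, a Kullback--Leibler bound and the transport inequality of \citet{BV}. We know of no other proof of the theorem.

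Several of our ingredients are borrowed. Synchronous coupling with a stationary diffusion is standard for centralized Langevin algorithms \citep{DM,DK}, and \citet{PDM} use it for federated sampling. Our Lemma~\ref{lem:rec} is a variant of a recursion in \citet{DK}, and the moment bound \eqref{eq:moment} is well known \citep{DM}. \citet{LM} analyze decentralized gradient descent as a contraction, and Lemma~\ref{lem:contr} is that contraction property. The comparison with a fixed point in Appendix~\ref{sec:large} is the argument used there and in \citet{GGHZ}. Auxiliary sequences are common in stochastic optimization \citep{Stich}. The closest in spirit to ours is that of \citet{MKR}, who study random reshuffling through a sequence built from the component gradients at the optimum.

For the regularization bias, \citet{BDMP} obtained the order $\gamma^{1/2}$ in total variation and in $\Wc_1$. \citet{YZY} obtained the order $\gamma^{1/4+1/(2d)}$ in $\Wc_2$ for $d>2$ by a radial transport. The order $\gamma^{1/4}$ in Lemma~\ref{lem:bias} is therefore not new, and its interest lies in the short derivation. The coupling used in that lemma is the usual maximal coupling \citep[Chapter~6]{Villani}.

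This paper contributes the following.
\begin{itemize}
\item We introduce the shadow network \eqref{eq:shadow}. It is driven by gradients at a point whose law is known, so its disagreement can be bounded directly. This removes the gradient bound along the iterates, the consensus and averaged-gradient estimates for the algorithm, and the centralized Euler chain. The results of \citet{YLY} and \citet{DK} are not invoked.
\item We bound the regularization bias by one integration by parts, with no volume estimate, relative entropy or transport inequality.
\item The resulting bound has two fewer terms than the original (Theorem~\ref{thm:mt}). For a fixed problem it gives accuracy $\mc O(\varepsilon)$ in $\tilde{\mc O}(\varepsilon^{-10})$ iterations, where \citet{IZ} have $\tilde{\mc O}(\varepsilon^{-18})$ (Corollary~\ref{cor}).
\end{itemize}

\section{Background and Problem Setup}
\subsection{Langevin Dynamics}\label{sec:langevin}
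We use one textbook fact about diffusions \citep{Pavliotis}. Let $u:\R^d\to\R$ be strongly convex with a Lipschitz gradient, and let $B$ be a standard Brownian motion. Then the equation $dX_t=-\nabla u(X_t)\,dt+\sqrt2\,dB_t$ has a unique strong solution, and the probability density proportional to $e^{-u}$ is invariant for it.

We write $\Law(X)$ for the law of $X$. The distance $\Wc_2$ between two laws is the infimum of $(\E\|X-Y\|^2)^{1/2}$ over their couplings $(X,Y)$.

\subsection{Decentralization}
Communication is described by a symmetric doubly stochastic matrix $W\in\R^{N\times N}$ with eigenvalues $1=\lambda_1^W>\lambda_2^W\ge\dots\ge\lambda_N^W>-1$. Put
\[
\rho:=\max\{|\lambda_2^W|,|\lambda_N^W|\}<1,\qquad \bW:=W\otimes I_d,\qquad J:=\tfrac1N\mathbf 1\mathbf 1^\top\otimes I_d .
\]
The orthogonal projection $J$ replaces every block of $(x_1,\dots,x_N)\in\R^{Nd}$ by the average of the blocks. By the spectral theorem,
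\begin{equation}\label{eq:mix}
J\bW=\bW J=J,\qquad \|\bW^j(I-J)\|\le\rho^j\quad(j\ge0).
\end{equation}
For a random or deterministic $Z\in\R^{Nd}$ we use the per-agent $L^2$ norm
\[
\tn{Z}:=\paren{N^{-1}\E\|Z\|^2}^{1/2}.
\]

\section{Main Results}
The three assumptions in this section are those of \citet{IZ}, and they are in force throughout.

\begin{assumption}
Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$.
\end{assumption}

\begin{assumption}
The set $\mk$ is compact and convex, and $B(0,r)\subset\mk\subset B(0,R)$ for closed balls of radii $0<r\le R$.
\end{assumption}

Let $\proj$ be the Euclidean projection onto $\mk$. For $\gamma>0$ define
\[
q_\mk^\gamma(x):=\frac{\|x-\proj(x)\|^2}{2\gamma},\qquad u^\gamma:=f+q_\mk^\gamma,\qquad \pi^\gamma\propto e^{-u^\gamma}.
\]
The Moreau--Yosida envelope $q_\mk^\gamma$ is convex, and its gradient $(x-\proj(x))/\gamma$ is $\gamma^{-1}$-Lipschitz \citep{RW}. Hence $u^\gamma$ is $N\mu$-strongly convex. We denote its minimizer by $x_*^\gamma$.

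\subsection{Distance Between \texorpdfstring{$\pi^\gamma$ and $\pi$}{the Two Targets}}
\begin{lemma}\label{lem:bias}
Let $\beta:=d+f(0)-\min_{\R^d}f$. For every $\gamma>0$,
\begin{align}
\E_{X\sim\pi^\gamma}\|X-x_*^\gamma\|^2&\le \frac{d}{N\mu},\label{eq:moment}\\
\Wc_2(\pi^\gamma,\pi)&\le\sqrt{2\beta}\paren{\frac{2R}{\sqrt r}\,\gamma^{1/4}+\gamma^{1/2}}.\label{eq:bias}
\end{align}
In particular, for $0<\gamma\le\gamma_0<1/e$,
\begin{equation}\label{eq:C}
\Wc_2(\pi^\gamma,\pi)\le\mc C\gamma^{1/8}(\log(1/\gamma))^{1/8},\qquad
\mc C:=\sqrt{2\beta}\paren{1+\frac{2R}{\sqrt r}}\gamma_0^{1/8}.
\end{equation}
\end{lemma}
We prove this in Appendix~\ref{proof:bias}.

\subsection{Decentralized Proximal SGLD}
With $u_i^\gamma:=f_i+q_\mk^\gamma/N$, the DE-PSGLD update of agent $i$ with stepsize $\eta>0$ is
\begin{equation}\label{eq:alg}
x_i^{(k+1)}=\sum_{j=1}^NW_{ij}x_j^{(k)}-\eta\nabla u_i^\gamma\big(x_i^{(k)}\big)-\eta\xi_i^{(k+1)}+\sqrt{2\eta}\,w_i^{(k+1)}.
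\end{equation}
Here $\xi_i^{(k+1)}$ is the error of the stochastic gradient. The vectors $w_i^{(k+1)}$ are i.i.d.\ $\mc N(0,I_d)$, drawn independently of the iterates up to time $k$ and of the gradient errors up to time $k+1$.

\begin{assumption}\label{as:noise}
For all $i$ and $k$, we have $\E[\xi_i^{(k+1)}\mid\mc F_k]=0$ and $\E\|\xi_i^{(k+1)}\|^2\le\sigma^2$, where $\mc F_k$ is generated by the iterates up to time $k$.
\end{assumption}

\subsection{Convergence Analysis}
Stack the agents' vectors into $x^{(k)},\xi^{(k)},w^{(k)}\in\R^{Nd}$, and let $\bar x^{(k)}:=\frac1N\sum_ix_i^{(k)}$ and $x_\gamma^*:=\mathbf 1\otimes x_*^\gamma$. The function $\ug(x):=\sum_iu_i^\gamma(x_i)$ is $\mu$-strongly convex, and its gradient is Lipschitz with constant at most $L_\gamma:=L+\frac{2}{N\gamma}$. The update \eqref{eq:alg} becomes
\begin{equation}\label{eq:stack}
x^{(k+1)}=T\big(x^{(k)}\big)-\eta\xi^{(k+1)}+\sqrt{2\eta}\,w^{(k+1)},\qquad T(x):=\bW x-\eta\nabla\ug(x).
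\end{equation}

To state the theorem in its original form, put $\delta:=1+\lambda_N^W-\eta L_\gamma$ and $\kappa:=\frac\mu N\big(1-\frac{\eta L_\gamma}{2N}\big)$, and let
\begin{align*}
D_\gamma^2&:=4L_\gamma^2(1-\mu\eta\delta)^k\,\E\|x^{(0)}-x_\gamma^*\|^2+4\|\nabla\ug(x_\gamma^*)\|^2+\frac{2NL_\gamma^2(\eta\sigma^2+2d)}{\mu\delta},\\
\mc C_0&:=\big(\E\|\bar x^{(0)}-x_*^\gamma\|^2\big)^{1/2}+\sqrt{2d/\mu},\qquad
\mc C_1:=2\sqrt2L_\gamma\big(\E\|x^{(0)}\|^2\big)^{1/2},\\
\mc C_2&:=\frac{1.65L_\gamma\sqrt d}{\mu}+\frac{\sigma}{\sqrt{N\kappa}}
+L_\gamma\paren{\frac\eta\kappa+\frac{(1+\eta L_\gamma/N)^2}{\kappa^2}}^{\frac12}
\paren{\frac{8\eta D_\gamma^2}{N(1-\rho)^2}+\frac{8\eta\sigma^2+16d}{1-\rho^2}}^{\frac12},\\
\tilde{\mc C}_2&:=\mc C_2+\frac{2\sqrt2}{\sqrt{1-\rho^2}},\qquad
\mc C_3:=2\big(\E\|x^{(0)}\|^2\big)^{1/2},\qquad
\mc C_4:=\frac{2D_\gamma}{(1-\rho)\sqrt N}+\frac{2\sigma}{\sqrt{1-\rho^2}}.
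\end{align*}

\begin{theorem}\label{thm:mt}
Let $\E\|x^{(0)}\|^2<\infty$, $0<\gamma\le\gamma_0<1/e$ and
$0<\eta<\min\big\{\frac{2N}{L_\gamma},\frac{1+\lambda_N^W}{L_\gamma},\frac1{L_\gamma+\mu}\big\}$. Set
\[
\mc R_k:=(1-\mu\eta)^k\mc C_0+\paren{\frac{\rho^{2k}-(1-\eta\kappa)^k}{\rho^2-(1-\eta\kappa)}}^{\frac12}\frac{\rho}{\sqrt N}\mc C_1+\mc C\gamma^{1/8}(\log(1/\gamma))^{1/8},
\]
where the quotient is extended by continuity. Then the bounds of \citet{IZ} hold for every $k\ge0$:
\begin{align}
\Wc_2\big(\Law(\bar x^{(k)}),\pi\big)&\le\mc R_k+\sqrt\eta\,\mc C_2,\label{eq:main1}\\
\frac1N\sum_{i=1}^N\Wc_2\big(\Law(x_i^{(k)}),\pi\big)&\le\mc R_k+\sqrt\eta\,\tilde{\mc C}_2+\frac{\rho^k}{\sqrt N}\mc C_3+\eta\,\mc C_4.\label{eq:main2}
\end{align}
Moreover, they remain true after deleting the terms with $\mc C_1$ and $\mc C_4$, replacing $\tilde{\mc C}_2$ by $\mc C_2$, and replacing the last term of $\mc R_k$ by $\Wc_2(\pi^\gamma,\pi)$.
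\end{theorem}

The constants are those printed in \citet{IZ}, with two exceptions. First, their $D_\gamma^2$ contains a further nonnegative summand, and omitting it only strengthens the theorem. We have also written the expectation that a random $x^{(0)}$ requires. Second, their formula for $\mc C$ takes the infimum over $\hat x$ of the square root of a positive multiple of $\frac32+\log\int e^{-\tilde\alpha\|x-\hat x\|^2}d\pi^\gamma$. This expression tends to $-\infty$ as $\|\hat x\|\to\infty$, so the formula as printed does not define a positive number. We use the explicit value \eqref{eq:C}. By the last sentence of the theorem, any other constant for which the inequality in \eqref{eq:C} holds may be used as well.

\begin{corollary}\label{cor}
Fix the functions $f_i$, the set $\mk$, the matrix $W$, the noise level $\sigma$ and the law of $x^{(0)}$, with $\E\|x^{(0)}\|^2<\infty$. Take $\gamma=\varepsilon^4$, $\eta=\varepsilon^{10}$ and $k=\lceil\mu^{-1}\varepsilon^{-10}\log(1/\varepsilon)\rceil$. Then the left sides of \eqref{eq:main1} and \eqref{eq:main2} are $\mc O(\varepsilon)$ as $\varepsilon\to0$. The implied constant depends on the fixed data, including $d$.
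\end{corollary}

Appendix~\ref{proof:mt} proves the theorem, and Appendix~\ref{proof:cor} proves the corollary.

\section{Conclusion}
The convergence of DE-PSGLD follows from the contraction of its update map once the comparison process is suitably chosen. Evaluating all local gradients along one stationary diffusion gives a process that nearly solves the recursion of the algorithm and whose average has exactly the law $\pi^\gamma$. This part of the argument uses only the strong convexity and smoothness of the $u_i^\gamma$, so it applies equally to unconstrained decentralized SGLD. The geometry of the constraint enters only through Lemma~\ref{lem:bias}.

\appendix

\section{Proof of Theorem~\ref{thm:mt}}\label{proof:mt}
The argument has three steps.
\begin{enumerate}
\item We construct the shadow network and show that it stays near the stationary diffusion.
\item For $2\eta L_\gamma\le1-\rho$, we show that the algorithm stays near the shadow network.
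\item For $2\eta L_\gamma>1-\rho$, the claimed bound is large enough that a comparison with the fixed point of $T$ suffices.
\end{enumerate}
We use two elementary lemmas, both proved in Appendix~\ref{proof:lemmas}. Let $\theta:=1-\min\{\mu\eta,\delta\}$, which lies in $(0,1)$ by the stepsize condition.

\begin{lemma}\label{lem:contr}
The map $T$ is $\theta$-Lipschitz, and $\theta^2\le1-\mu\eta\delta$.
\end{lemma}

\begin{lemma}\label{lem:rec}
If $a_k,b_k,c\ge0$ and $a_{k+1}^2\le(\theta a_k+b_k)^2+c^2$ for all $k\ge0$, then
\[
a_k\le\theta^ka_0+\sum_{j<k}\theta^{k-1-j}b_j+\frac{c}{\sqrt{1-\theta^2}}.
\]
\end{lemma}

In place of $\sqrt\eta\,\mc C_2$ we work with a smaller quantity $E_k$. Put
\[
e_0:=\tn{x^{(0)}-x_\gamma^*},\qquad g:=\tn{\nabla\ug(x_\gamma^*)},\qquad s:=\sqrt{\frac{\eta\sigma^2+2d}{\mu\delta}},\qquad S_k:=L_\gamma\theta^ke_0+g+L_\gamma s,
\]
\begin{equation}\label{eq:E}
E_k:=\frac{4L_\gamma}{\mu}\paren{\frac{\eta S_k}{1-\rho}+\sqrt{\frac{2\eta d}{1-\rho^2}}}+\sigma\sqrt{\frac\eta\mu}.
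\end{equation}
We shall couple the algorithm with a process $\bX_t=\mathbf 1\otimes X_t$, where $X_t\sim\pi^\gamma$, so that
\begin{align}
\tn{Jx^{(k)}-\bX_{k\eta}}&\le(1-\mu\eta)^k\mc C_0+E_k,\label{eq:goal1}\\
\tn{x^{(k)}-\bX_{k\eta}}&\le(1-\mu\eta)^k\mc C_0+E_k+\rho^k\tn{x^{(0)}}.\label{eq:goal2}
\end{align}

\subsection{\texorpdfstring{$L^2$}{L2} Distance between the shadow network and the diffusion}
Take $x^{(0)}$, a vector $X_0\sim\pi^\gamma$ and a standard Brownian motion $B=(B_1,\dots,B_N)$ in $\R^{Nd}$ to be independent. Run \eqref{eq:stack} with $\sqrt\eta\,w^{(k+1)}=B_{(k+1)\eta}-B_{k\eta}$, drawing $\xi^{(k+1)}$ from its conditional law given $x^{(k)}$ with fresh randomness. By induction this preserves the law of each $x^{(k)}$, which is all that the theorem concerns. By Assumption~\ref{as:noise}, it also ensures that
\begin{equation}\label{eq:noise}
\E\big[\xi^{(k+1)}\,\big|\,x^{(0)},x^{(k)},X_0,B\big]=0,\qquad\tn{\xi^{(k+1)}}\le\sigma.
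\end{equation}
All iterates are square integrable because $T$ is Lipschitz.

Let $\bar B:=\frac1N\sum_iB_i$, and let $X$ solve $dX_t=-\frac1N\nabla u^\gamma(X_t)\,dt+\sqrt2\,d\bar B_t$. This is the diffusion of Section~\ref{sec:langevin} slowed by the factor $N$, so $X_t\sim\pi^\gamma$ for all $t$. The process $\bX_t:=\mathbf 1\otimes X_t$ satisfies
\begin{equation}\label{eq:sde}
d\bX_t=-J\nabla\ug(\bX_t)\,dt+\sqrt2\,J\,dB_t.
\end{equation}
By \eqref{eq:moment} and $\delta\le2$,
\begin{equation}\label{eq:stat}
\tn{\bX_t-x_\gamma^*}\le\sqrt{d/(N\mu)}\le s,\qquad\text{and hence}\qquad\tn{\nabla\ug(\bX_t)}\le g+L_\gamma s.
\end{equation}

Define the \emph{shadow network} by $y^{(0)}:=\bX_0+(I-J)x^{(0)}$ and
\begin{equation}\label{eq:shadow}
y^{(k+1)}:=\bW y^{(k)}-\int_{k\eta}^{(k+1)\eta}\nabla\ug(\bX_t)\,dt+\sqrt{2\eta}\,w^{(k+1)}.
\end{equation}
Applying $J$ to \eqref{eq:shadow} gives the integrated form of \eqref{eq:sde}. Therefore
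\begin{equation}\label{eq:exact}
Jy^{(k)}=\bX_{k\eta}\qquad\text{for all }k\ge0.
\end{equation}
Applying $I-J$ and unrolling the linear recursion gives
\[
y^{(k)}-\bX_{k\eta}=\bW^k(I-J)x^{(0)}+\sum_{j<k}\bW^{k-1-j}(I-J)\paren{\sqrt{2\eta}\,w^{(j+1)}-\int_{j\eta}^{(j+1)\eta}\nabla\ug(\bX_t)\,dt}.
\]
Now use \eqref{eq:mix}. The integrals are bounded by \eqref{eq:stat} and the triangle inequality. The Gaussian terms are independent and centered, so their squared norms add. With $\Delta:=\tn{(I-J)x^{(0)}}$, we get
\begin{equation}\label{eq:zeta}
\tn{y^{(k)}-\bX_{k\eta}}\le\rho^k\Delta+\zeta,\qquad
\zeta:=\frac{\eta(g+L_\gamma s)}{1-\rho}+\sqrt{\frac{2\eta d}{1-\rho^2}}.
\end{equation}
For $t\in[k\eta,(k+1)\eta]$, \eqref{eq:sde} and \eqref{eq:stat} give $\tn{\bX_t-\bX_{k\eta}}\le\eta(g+L_\gamma s)+\sqrt{2\eta d}\le\zeta$. Thus
\begin{equation}\label{eq:close}
\tn{y^{(k)}-\bX_t}\le\rho^k\Delta+2\zeta.
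\end{equation}
Note that $\Delta\le\tn{x^{(0)}}$, and that $\Delta\le e_0$ because $(I-J)x_\gamma^*=0$.

\subsection{\texorpdfstring{$L^2$}{L2} Distance between the algorithm and the shadow network}
Subtracting \eqref{eq:shadow} from \eqref{eq:stack} cancels the Gaussian noise:
\[
x^{(k+1)}-y^{(k+1)}=T\big(x^{(k)}\big)-T\big(y^{(k)}\big)+\int_{k\eta}^{(k+1)\eta}\Big[\nabla\ug(\bX_t)-\nabla\ug\big(y^{(k)}\big)\Big]dt-\eta\xi^{(k+1)}.
\]
By \eqref{eq:noise}, the last term is orthogonal in $L^2$ to the other terms on the right. Let $a_k:=\tn{x^{(k)}-y^{(k)}}$. Lemma~\ref{lem:contr} and \eqref{eq:close} yield
\begin{equation}\label{eq:onestep}
a_{k+1}^2\le\big(\theta a_k+\eta L_\gamma(\rho^ke_0+2\zeta)\big)^2+\eta^2\sigma^2.
\end{equation}
Also, $a_0=(\E\|\bar x^{(0)}-X_0\|^2)^{1/2}\le\mc C_0$ by \eqref{eq:moment}.

Suppose that $2\eta L_\gamma\le1-\rho$. Then $\delta\ge1-\rho-\eta L_\gamma\ge\eta L_\gamma\ge\mu\eta$, so $\theta=1-\mu\eta$ and $\theta-\rho\ge(1-\rho)/2$. It follows that
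\[
\sum_{j<k}\theta^{k-1-j}\rho^j\le\frac{2\theta^k}{1-\rho},\qquad\sum_{j<k}\theta^{j}\le\frac1{\mu\eta},\qquad1-\theta^2\ge\mu\eta.
\]
Lemma~\ref{lem:rec}, applied to \eqref{eq:onestep}, gives
\[
a_k\le(1-\mu\eta)^k\mc C_0+\frac{2\eta L_\gamma\theta^ke_0}{1-\rho}+\frac{2L_\gamma}{\mu}\zeta+\sigma\sqrt{\frac\eta\mu}.
\]
Since $E_k=\frac{4L_\gamma}{\mu}\big(\frac{\eta L_\gamma\theta^ke_0}{1-\rho}+\zeta\big)+\sigma\sqrt{\eta/\mu}$ and $L_\gamma\ge\mu$, we conclude that $a_k+\zeta\le(1-\mu\eta)^k\mc C_0+E_k$. By \eqref{eq:exact} and \eqref{eq:zeta},
\[
\tn{Jx^{(k)}-\bX_{k\eta}}\le a_k,\qquad\tn{x^{(k)}-\bX_{k\eta}}\le a_k+\zeta+\rho^k\tn{x^{(0)}}.
\]
This proves \eqref{eq:goal1} and \eqref{eq:goal2} when $2\eta L_\gamma\le1-\rho$.

\subsection{The remaining stepsizes}\label{sec:large}
Suppose that $2\eta L_\gamma>1-\rho$, so that $E_k\ge2S_k/\mu$. Let $\hat x$ be the fixed point of the contraction $T$. The map $I-T=(I-\bW)+\eta\nabla\ug$ is $\mu\eta$-strongly monotone, vanishes at $\hat x$, and equals $\eta\nabla\ug(x_\gamma^*)$ at $x_\gamma^*$. Hence $\tn{\hat x-x_\gamma^*}\le g/\mu$. The two noise terms in \eqref{eq:stack} are orthogonal to each other and to $T(x^{(k)})-\hat x$, so
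\[
\tn{x^{(k+1)}-\hat x}^2\le\theta^2\tn{x^{(k)}-\hat x}^2+\eta^2\sigma^2+2\eta d.
\]
Since $1-\theta^2\ge\mu\eta\delta$, iterating gives $\tn{x^{(k)}-\hat x}\le\theta^k(e_0+g/\mu)+s$. Together with \eqref{eq:stat}, this yields
\[
\tn{Jx^{(k)}-\bX_{k\eta}}\le\tn{x^{(k)}-\bX_{k\eta}}\le\theta^ke_0+\frac{2g}{\mu}+2s\le\frac{2S_k}{\mu}\le E_k.
\]
Thus \eqref{eq:goal1} and \eqref{eq:goal2} hold in this case too.

\subsection{Completion of the proof}
Because $X_{k\eta}\sim\pi^\gamma$, the left side of \eqref{eq:goal1} is at least $\Wc_2(\Law(\bar x^{(k)}),\pi^\gamma)$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:goal2} is at least $\frac1N\sum_i\Wc_2(\Law(x_i^{(k)}),\pi^\gamma)$. The triangle inequality gives
\begin{align}
\Wc_2\big(\Law(\bar x^{(k)}),\pi\big)&\le(1-\mu\eta)^k\mc C_0+E_k+\Wc_2(\pi^\gamma,\pi),\label{eq:final1}\\
\frac1N\sum_{i=1}^N\Wc_2\big(\Law(x_i^{(k)}),\pi\big)&\le(1-\mu\eta)^k\mc C_0+E_k+\frac{\rho^k}{2\sqrt N}\mc C_3+\Wc_2(\pi^\gamma,\pi).\label{eq:final2}
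\end{align}
It remains to check that $E_k\le\sqrt\eta\,\mc C_2$. The Cauchy--Schwarz inequality with weights $\frac14+\frac14+\frac12=1$, followed by $\theta^2\le1-\mu\eta\delta$, gives
\[
S_k^2\le4L_\gamma^2\theta^{2k}e_0^2+4g^2+2L_\gamma^2s^2\le D_\gamma^2/N.
\]
Since $0<\kappa\le\mu/N\le\mu/2$ and $\sqrt{8a^2+8b^2}\ge2(a+b)$,
\[
\sqrt\eta\,\mc C_2\ge\sigma\sqrt{\frac\eta\mu}+\frac{2L_\gamma}{\mu}\paren{\frac{8\eta^2S_k^2}{(1-\rho)^2}+\frac{16\eta d}{1-\rho^2}}^{\frac12}\ge E_k.
\]
This proves the last assertion of the theorem. The bounds \eqref{eq:main1} and \eqref{eq:main2} follow from it by \eqref{eq:C}, because the deleted terms are nonnegative and $\mc C_2\le\tilde{\mc C}_2$.\qed

\section{Proof of Corollary~\ref{cor}}\label{proof:cor}
\begin{proof}
We have $L_\gamma=\mc O(\varepsilon^{-4})$ and $\eta L_\gamma\to0$. So the stepsize is admissible for small $\varepsilon$, and $\delta\to1+\lambda_N^W>0$. Since $0\in\mk$, we have $\nabla u^\gamma(0)=\nabla f(0)$, and strong convexity gives $\|x_*^\gamma\|\le\|\nabla f(0)\|/(N\mu)$. Since $\nabla u^\gamma(x_*^\gamma)=0$, we have $\nabla u_i^\gamma(x_*^\gamma)=\nabla f_i(x_*^\gamma)-\frac1N\nabla f(x_*^\gamma)$. Hence $\mc C_0$, $e_0$, $g$ and $s$ stay bounded as $\varepsilon\to0$, and \eqref{eq:E} gives
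\[
E_k=\mc O\big(\eta L_\gamma^2+\sqrt\eta\,L_\gamma\big)=\mc O(\varepsilon).
\]
For small $\varepsilon$ we also have $\rho^k\le(1-\mu\eta)^k\le\varepsilon$, and $\Wc_2(\pi^\gamma,\pi)=\mc O(\varepsilon)$ by \eqref{eq:bias}. Substitute these bounds into \eqref{eq:final1} and \eqref{eq:final2}.
\end{proof}

\section{Proofs of the Technical Lemmas}\label{proof:lemmas}
\subsection{Proof of Lemma~\ref{lem:bias}}\label{proof:bias}
\begin{proof}
Let $X\sim\pi^\gamma$. Its density has Gaussian decay, so integration by parts gives
\begin{equation}\label{eq:ibp}
\E\langle v(X),\nabla u^\gamma(X)\rangle=\E\operatorname{div}v(X)
\end{equation}
whenever $v$ is locally Lipschitz and $v$ and $\operatorname{div}v$ grow at most polynomially. The choice $v(x)=x-x_*^\gamma$, together with strong convexity, gives \eqref{eq:moment}.

Let $h(x):=\|x-\proj(x)\|$. Put $\nu(x):=\nabla h(x)=(x-\proj(x))/h(x)$ for $x\notin\mk$, and $\nu:=0$ on $\mk$. Then $\nabla q_\mk^\gamma=h\nu/\gamma$. For $x\notin\mk$, the point $\proj(x)$ maximizes $\langle\,\cdot\,,\nu(x)\rangle$ over $\mk$, and $r\nu(x)\in\mk$. Therefore
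\begin{equation}\label{eq:normal}
\langle x,\nu(x)\rangle=\langle\proj(x),\nu(x)\rangle+h(x)\ge r+h(x)\qquad(x\notin\mk).
\end{equation}
Let $\tau:=h/\sqrt\gamma$ and $\phi:=1+e^{-\tau}\in[1,2]$, and take $v(x)=\phi(x)x$. Outside the null set $\partial\mk$,
\[
\operatorname{div}v=\phi\,d-\frac{e^{-\tau}}{\sqrt\gamma}\langle x,\nu\rangle,\qquad
\langle v,\nabla u^\gamma\rangle=\phi\,\langle x,\nabla f\rangle+\frac{\phi\tau}{\sqrt\gamma}\langle x,\nu\rangle.
\]
Convexity gives $\langle x,\nabla f(x)\rangle\ge f(x)-f(0)\ge d-\beta$. With all functions evaluated at $X$, \eqref{eq:ibp} thus becomes
\[
\frac1{\sqrt\gamma}\,\E\big[(\phi\tau+e^{-\tau})\langle X,\nu\rangle\big]=\E\big[\phi\,(d-\langle X,\nabla f\rangle)\big]\le2\beta.
\]
Now $\phi\tau+e^{-\tau}\ge\tau+e^{-\tau}\ge\max\{1,\tau\}$, so \eqref{eq:normal} implies
\begin{equation}\label{eq:outside}
\frac{r}{\sqrt\gamma}\,\mathbb P(X\notin\mk)+\frac1\gamma\,\E\big[h(X)^2\big]\le2\beta.
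\end{equation}

Set $Y:=X$ if $X\in\mk$, and otherwise let $Y$ be an independent sample from $\pi$. Since $\pi$ is $\pi^\gamma$ conditioned on $\mk$, we have $Y\sim\pi$. Moreover, $\|X-Y\|\le2R\,\mathbf 1_{\{X\notin\mk\}}+h(X)$. Hence
\[
\Wc_2(\pi^\gamma,\pi)\le2R\,\mathbb P(X\notin\mk)^{1/2}+\big(\E[h(X)^2]\big)^{1/2},
\]
and \eqref{eq:outside} gives \eqref{eq:bias}. Finally, for $\gamma\le\gamma_0<1/e$ we have $\gamma^{1/2}\le\gamma^{1/4}\le\gamma_0^{1/8}\gamma^{1/8}$ and $\log(1/\gamma)>1$, which gives \eqref{eq:C}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contr}}
\begin{proof}
Suppose first that $\ug$ is $C^2$. The Jacobian $\bW-\eta\nabla^2\ug$ of $T$ is symmetric, and its spectrum lies in
\[
[\lambda_N^W-\eta L_\gamma,\;1-\mu\eta]=[\delta-1,\;1-\mu\eta]\subset[-\theta,\theta].
\]
So $T$ is $\theta$-Lipschitz. In general, apply this to mollifications of $\ug$. They have the same convexity and smoothness constants, and their gradients converge pointwise to $\nabla\ug$.

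Next, $\mu\eta+\delta\le2$ because $\mu\le L_\gamma$ and $\lambda_N^W\le1$. Thus $1+\theta\ge\max\{\mu\eta,\delta\}$. Multiplying by $1-\theta=\min\{\mu\eta,\delta\}$ gives $1-\theta^2\ge\mu\eta\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rec}}
\begin{proof}
Let $m_0:=a_0$, $m_{k+1}:=\theta m_k+b_k$ and $z:=c/\sqrt{1-\theta^2}$. The claim is that $a_k\le m_k+z$, which is clear for $k=0$. If it holds for $k$, the triangle inequality in $\R^2$ gives
\[
a_{k+1}\le\sqrt{(m_{k+1}+\theta z)^2+c^2}\le m_{k+1}+\sqrt{\theta^2z^2+c^2}=m_{k+1}+z.\qedhere
\]
\end{proof}

\end{document}
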